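# Error Bounds Independent of the Number of Firms for Approximate Equilibria of Dynamic Oligopoly Models with a Smooth, Stable Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Farias, Saure, and Weintraub showed that, in a fixed Ericson–Pakes model, $\epsilon$-weighted Markov perfect equilibria (MPE) approach the set of exact MPE as $\epsilon\to0$, provided every state has positive weight. For large industries we obtain a rate that is uniform in the number of firms $N$. We assume uniformly noisy transitions, strongly concave firm problems, cutoffs in a compact interval, profits within $o(N^{-1/2})$ of a mean field limit, and a smooth, stable solution of that limit. For all large $N$ the symmetric MPE is then unique, and every $\epsilon$-weighted MPE lies within $C\sqrt\epsilon$ of it in root mean square. The weights come from the candidate's own long-run or discounted state distribution. The constant depends neither on $N$ nor on the smallest weight, and there is no additive mean field error. The exponent and the order of the profit condition are sharp. Given a smooth solution, stability is necessary and sufficient for the underlying bound in terms of the best response residual. We verify the hypotheses for versions of the quality ladder and capacity models with smooth investment responses and small entry probabilities.

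## 1 Introduction

The framework of Ericson and Pakes (1995) (hereafter, EP) is the standard tool for studying industries in which heterogeneous firms invest, enter, and exit. With many firms, its Markov perfect equilibria can only be approximated. What an approximate method can certify is that deviating from its output is not very profitable. What the user wants to know is that the output is close to an equilibrium.

Farias, Saure, and Weintraub (2012) (hereafter, FSW) connect these two statements. They call a strategy an $\epsilon$-weighted MPE if the gain from deviating and the error in the entry condition, averaged over states, are at most $\epsilon$. Their Theorem E.1 says that, for a fixed model and strictly positive weights, such strategies approach the set of MPE as $\epsilon\to0$. The proof is by compactness and gives no rate. It also works state by state, while the long-run weight of most states is exponentially small in $N$. The theorem therefore does not say whether any practical tolerance suffices in a large industry.

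Our first contribution is to show that a tolerance independent of $N$ suffices when the industry has a well-behaved continuum limit. Under the noise, concavity, and scaling conditions of Section 3, and if the limit has a smooth and stable solution, the symmetric MPE $\mu_N$ is unique for large $N$. Every $\epsilon$-weighted MPE $\mu$ then satisfies

$$\|\mu-\mu_N\|_\omega\le C\sqrt\epsilon .$$

Here $\omega$ is the long-run or discounted distribution generated by $\mu$ itself, and it also weights the errors. The comparison is with the exact $N$-firm equilibrium, and the bound holds for every $\epsilon\ge0$, however small relative to $1/N$.

Our second contribution identifies the condition behind this bound. We derive it from an inequality that controls the distance to equilibrium by the distance between $\mu$ and its best response. Given a smooth solution of the limit, that inequality holds uniformly in large $N$ if and only if the solution is stable. Stability does not involve $N$. It holds when profits are monotone in the sense of Lasry and Lions and each potential entrant is sufficiently unlikely to enter.

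Our hypotheses are stronger than those of Theorem E.1, and some strengthening is unavoidable. Without stability, even the qualitative conclusion can fail to be uniform in $N$.

Section 2 reviews earlier work. Sections 3 and 4 set out the model and the equilibrium notions. Section 5 states the results and Section 6 concludes. The appendices contain the proofs.

## 2 Related Literature

Theorem E.1 of FSW is an instance of the "almost implies near" principle of Anderson (1986). Kubler and Schmedders (2005) and Etessami and Yannakakis (2010) show that small equilibrium errors need not mean closeness to an equilibrium. Doraszelski and Escobar (2010) prove that the equilibria of finite stochastic games are generically regular, which gives local control in a fixed game. Santos (2000) bounds policy errors by Euler residuals in concave single-agent problems.

Weintraub, Benkard, and Van Roy (2008, 2011) relate EP models to their many-firm limits. In continuous time, the master equation gives rates at which exact equilibria approach the mean field limit (Cardaliaguet, Delarue, Lasry, and Lions 2019; Bayraktar and Cohen 2018; Cecchin and Pelino 2019). Lacker (2020) identifies the limits of approximate closed-loop equilibria. Cirant, Jackson, and Redaelli (2025) bound the gaps between closed-loop, open-loop, and distributed equilibria. Comparing an approximate equilibrium with an exact one by way of the limit leaves a term in $N$ that does not vanish with $\epsilon$. Removing that term is the main work of this paper.

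A bound with no such term implies uniqueness, which is delicate in discrete time. EP models can have several MPE (Doraszelski and Satterthwaite 2010). Höfer, Soner, and Yılmaz (2025), whose setting is closest to ours, obtain uniqueness on a finite horizon when the time step is small. Blevins and Jeong (2026) give contraction conditions in continuous time. We keep the period length and discount factor fixed, and we do not assume that the best response operator is a contraction.

Several of our tools are borrowed. The monotonicity computation is that of Lasry and Lions (2007), used in discrete time by Gomes, Mohr, and Souza (2010). We differentiate the limit solution through its linearized system, as in Cardaliaguet et al. (2019). The fact that noise hides a single player underlies Fudenberg, Levine, and Pesendorfer (1998) and Al-Najjar and Smorodinsky (2000). Our necessity proof stores history in small changes of behavior, a device familiar from repeated games (Barlo, Carmona, and Sabourian 2009).

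## 3 A Dynamic Oligopoly Model

We study a sequence of FSW models indexed by $N$, the maximum number of firms. Only the profit function varies with $N$.

### 3.1 Model and Notation

**State Space.** Firm states lie in $\mathcal X=\{0,\dots,\bar x\}$. We view the industry as $N$ slots. A vacant slot is in state $\varnothing$ and holds one short-lived potential entrant. Let $\bar{\mathcal X}=\mathcal X\cup\{\varnothing\}$. The industry state $s$ counts the slots in each state, and $m=s/N$ lies in the simplex $\mathcal M$ of distributions on $\bar{\mathcal X}$. Let $\bar{\mathcal Y}=\{(x,s):s(x)>0\}$, and let $\mathcal Y$ be its subset with $x\ne\varnothing$.

We write $|\cdot|$ for the $\ell^1$ norm of measures and the maximum norm of value vectors and actions. We use the $C^1$ property of a function $g$ on $\mathcal M$ in its equivalent strict form: $g(m')-g(m'')=\nabla g(m)(m'-m'')+o(|m'-m''|)$ as $m',m''\to m$ in $\mathcal M$.

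**Investment, Exit, and Entry.** An incumbent earns $\pi_N(x,s)$ and exits if its private sell-off value $\kappa$ exceeds a cutoff $\rho$. Otherwise it invests $\iota\in[0,\bar\iota]$ at unit cost $d>0$, and moves within $\mathcal X$ with probabilities that are continuous in $\iota$. A potential entrant enters if its private cost is below a cutoff $\lambda$, and then appears next period in state $x^e$. Sell-off values and entry costs are positive, with distribution functions $G$ and $F$. Both have finite means and continuous positive densities on $(0,\infty)$. All shocks are independent. The discount factor is $\beta\in(0,1)$.

**Single-Period Profit Function.** The market grows with the number of firms.

**Assumption 3.1.** *We have $0\le\pi_N\le\bar\pi$, and there is a $C^1$ function $f:\mathcal M\to[0,\bar\pi]^{\mathcal X}$ with $\max_{\mathcal Y}|\pi_N(x,s)-f_x(s/N)|=o(N^{-1/2})$.*

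**Actions.** Optimal values lie between $v_-=\mathbb E\kappa$ and $v_+=(\bar\pi+\mathbb E\kappa)/(1-\beta)$, so optimal cutoffs lie in $[\beta v_-,\beta v_+]$. We restrict all cutoffs to a compact interval $I\subset(0,\infty)$ that contains this range in its interior. This excludes no best response and no MPE.

An action is $a=(\iota,\rho)$ for an incumbent and $a=\lambda$ for a vacant slot. Let $p_x(a)\in\mathcal M$ be the law of the slot's next state. An incumbent's expected payoff apart from profit is $R(a)=\mathbb E[\kappa;\kappa>\rho]-G(\rho)d\iota$.

For a vector $q\in\mathbb R^{\mathcal X}$ of discounted continuation values, with $q(\varnothing)=0$, let

$$H_x(q)=\max_a\{R(a)+p_x(a)\cdot q\},\qquad x\in\mathcal X,$$

and let $P_x(q)$ be the transition vector of the maximizer. Let $P_\varnothing(q)$ be the transition vector of the entry cutoff in $I$ nearest to $q(x^e)$. These rows form a stochastic matrix $P(q)$.

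**Assumption 3.2.** *There are constants $p_0,\alpha,C>0$ such that:*

*(a) Each $p_x(a)$ has a support $J_x$ that does not depend on $a$, and is at least $p_0$ on $J_x$. The graph with edges $x\to J_x$ is strongly connected and aperiodic.*

*(b) $|a-a'|\le C|p_x(a)-p_x(a')|$ for all $x,a,a'$.*

*(c) $H_x(q)-R(a)-p_x(a)\cdot q\ge\alpha|p_x(a)-P_x(q)|^2$ for all $x\in\mathcal X$, $a$, and $q$.*

### 3.2 Specific Models

**Investment Technology.** Let $\bar x\ge1$. Investment succeeds with probability $\theta=b\iota^k/(1+b\iota^k)$, where $b>0$ and $1/2<k\le1$. A continuing firm moves up one state with probability $\gamma+(1-\gamma)(1-\delta)\theta$, and down one state with probability $(1-\gamma)\delta(1-\theta)$, where $\gamma,\delta\in(0,1)$. Otherwise it stays, and moves beyond the ends of $\mathcal X$ are cancelled. The case $k=1$ is the technology of Pakes and McGuire (1994) with the appreciation shock of FSW. Assumption 3.2 holds for all these technologies (Appendix A).

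**Quality Ladder Model.** Firms set prices under the logit demand of FSW. The number of consumers and the attraction of the outside good are both proportional to $N$. FSW keep the latter fixed; we scale it so that profits stay bounded.

**Capacity Competition Model.** Firms choose quantities subject to capacity, under linear demand proportional to $N$. We take demand large enough that the price is positive when all $N$ firms produce the largest capacity.

## 4 Equilibrium

### 4.1 Exact and $\epsilon$-Weighted MPE

As in FSW, strategies are symmetric. A strategy $\mu$ assigns an action to each point of $\bar{\mathcal Y}$, so it includes the entry rule $\lambda(s)$. Write $p^\mu(x,s)=p_x(\mu(x,s))$.

For a profile $p$ of transition vectors and a function $V$ on $\mathcal Y$, define $(Q_pV)(x,s)\in\mathbb R^{\mathcal X}$ as follows. Its $y$th coordinate is $\beta\,\mathbb E V(y,s')$, where one slot in state $x$ is placed in $y$ and the other $N-1$ slots move according to $p$.

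Against rivals who use $\mu$, let $V^\mu$ be the value of following $\mu$ and let $V^{*\mu}$ be the optimal value. Then

$$q^\mu=Q_{p^\mu}V^{*\mu},\qquad V^{*\mu}=\pi_N+H(q^\mu),\qquad p^{\mathcal{BR}(\mu)}=P(q^\mu),$$

where $\mathcal{BR}$ is the best response operator. Here $H(q^\mu)$ denotes the function $H_x(q^\mu(x,s))$, and likewise for $P$.

An MPE is a fixed point of $\mathcal{BR}$. One exists, by Brouwer's theorem applied to $(V,p)\mapsto(\pi_N+H(Q_pV),P(Q_pV))$.

**Definition 4.1 (FSW).** *Given nonnegative weights $\nu,\hat\nu$, a strategy $\mu$ is an $\epsilon$-weighted MPE if*

$$\sum_{\mathcal Y}\nu\,(V^{*\mu}-V^\mu)\le\epsilon,\qquad \sum_{s:\,s(\varnothing)>0}\hat\nu(s)\,\big|\lambda(s)-(Q_{p^\mu}V^\mu)(\varnothing,s)(x^e)\big|\le\epsilon .$$

Let $K$ be the transition matrix of the industry state under $\mu$. A distribution $\omega$ is *consistent with $\mu$* if $\beta\,\omega K\le\omega$. Invariant distributions are consistent. So is the discounted occupation measure $(1-\beta)\sum_t\beta^tK^t(s_0,\cdot)$ from any state $s_0$. For a function $w$ on $\bar{\mathcal Y}$, put

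$$\|w\|_\omega^2=\sum_{(x,s)\in\bar{\mathcal Y}}\omega(s)\,m(x)\,|w(x,s)|^2 .$$

The *weights induced by $\omega$* are $\nu(x,s)=\omega(s)m(x)$ and $\hat\nu(s)=\omega(s)m(\varnothing)$.

### 4.2 The Limit Industry

If a continuum of slots acts on continuation values $q$, the distribution moves from $m$ to $mP(q)$. A *solution* of the limit industry is a Lipschitz map $\bar q:\mathcal M\to\mathbb R^{\mathcal X}$ satisfying the master equation

$$\bar q(m)=\beta\,U\big(mP(\bar q(m))\big),\qquad U(m)=f(m)+H(\bar q(m)).$$

It is *smooth* if $\bar q$ is $C^1$ on $\mathcal M$ and $P$ is $C^1$ on a neighborhood of $\bar q(\mathcal M)$.

To describe what happens when firms add an error $z\in\mathbb R^{\mathcal X}$ to $\bar q(m)$, define

$$\Psi(m,z)=mP(\bar q(m)+z),\qquad B(m,z)=\beta\big[U(\Psi(m,z))-U(\Psi(m,0))\big],$$

$$Z(m,z)=H(\bar q(m)+z)-H(\bar q(m)).$$

A *scenario* consists of $m_0\in\mathcal M$ and an adapted process $z_t$ on a finite rooted event tree, with $z_t=0$ after the tree ends. It generates $m_{t+1}=\Psi(m_t,z_t)$ and $q_t=\bar q(m_t)+z_t$. Its *residual* is

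$$r_t=q_t-\beta\,\mathbb E_t\big[f(m_{t+1})+H(q_{t+1})\big]=z_t-B(m_t,z_t)-\beta\,\mathbb E_tZ(m_{t+1},z_{t+1}).\tag{4.1}$$

Write $\|z\|_\beta^2=\sum_t\beta^t\,\mathbb E|z_t|^2$.

**Definition 4.2.** *A solution is stable if there is a constant $C_S$ such that $\|z\|_\beta\le C_S\|r\|_\beta$ in every scenario.*

This is a quantitative form of the absence of sunspot equilibria: expectations that are nearly self-fulfilling must be near $\bar q$.

## 5 Theoretical Guarantees

Assumptions 3.1 and 3.2 are in force unless stated otherwise. Constants may depend on the primitives, including $\bar x$ and the sequence $(\pi_N)$. They do not depend on $N$, $\epsilon$, the strategy, or the weights.

**Theorem 5.1.** *Suppose the limit industry has a smooth, stable solution. Then there are $C$ and $N_0$ such that, for every $N\ge N_0$, the model has a unique symmetric MPE $\mu_N$ and the following hold for every $\epsilon\ge0$.*

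*(a) If $\omega$ is consistent with $\mu$, and $\mu$ is an $\epsilon$-weighted MPE for the weights induced by $\omega$, then*
$$\|\mu-\mu_N\|_\omega\le C\sqrt\epsilon .$$

*(b) If $\mu$ is an $\epsilon$-weighted MPE for any weights that are all at least $\nu_{\min}>0$, then*
$$\|\mu-\mu_N\|_\infty\le C\sqrt{\epsilon/\nu_{\min}} .$$

Part (b) gives a rate for the conclusion of Theorem E.1, and part (a) removes the dependence on the smallest weight. Weights that dominate the induced ones up to a factor $A$ give (a) with $A\epsilon$ in place of $\epsilon$. For example, FSW's algorithm weights all occupied firm states equally. This gives $A=|\mathcal X|$, provided the empty industry also receives its weight in the entry condition.

Theorem 5.1 rests on a linear error bound, for which stability is exactly the right condition.

**Theorem 5.2.** *Let $\bar q$ be a smooth solution of the limit industry. The following are equivalent.*

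*(i) The solution $\bar q$ is stable.*

*(ii) There are $C$ and $N_0$ such that, for every $N\ge N_0$, some MPE $\mu_N$ satisfies*
$$\|p^\mu-p^{\mu_N}\|_\omega\le C\,\|p^\mu-p^{\mathcal{BR}(\mu)}\|_\omega$$
*for every strategy $\mu$ and every $\omega$ consistent with $\mu$.*

We next give conditions on primitives. Call $f$ *monotone* if $\sum_{x\in\mathcal X}(m-m')(x)\,(f_x(m)-f_x(m'))\le0$ for all $m,m'$. Let $\bar F=\max_IF$, let $\varphi_-$ and $\varphi_+$ be the extreme values of $F'$ on $I$, and let $\chi=\min_{x,a}p_x(a)(\varnothing)$.

**Proposition 5.3.** *Suppose $f$ is monotone and*
$$\beta\bar F^2<8\chi\varphi_-(1-\sqrt\beta)^2\min\{\alpha,1/(8\varphi_+)\}.\tag{5.1}$$
*Then the limit industry has a stable solution $\bar q$ with values in $[\beta v_-,\beta v_+]^{\mathcal X}$. It is smooth if $P$ is $C^1$ near $\bar q(\mathcal M)$.*

Condition (5.1) controls an externality that monotonicity does not cover: each incumbent displaces a potential entrant. It places no bound on the slope of $f$.

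**Corollary 5.4.** *Take either profit model of Section 3.2, any $\beta\in(0,1)$, and either $1/2<k<1$, or $k=1$ with $d/b$ sufficiently small. Fix $\bar\iota$ sufficiently large. If entry costs are exponential with a sufficiently large mean, then the conclusions of Theorem 5.1 hold.*

Finally, three features of Theorem 5.1 cannot be improved.

**Proposition 5.5.**

*(a) The exponent $1/2$ in Theorem 5.1(a) cannot be increased.*

*(b) If $o(N^{-1/2})$ in Assumption 3.1 is weakened to $O(N^{-1/2})$ and the other hypotheses are kept, there can be several MPE for every large $N$.*

*(c) If only stability is dropped, there can be $\epsilon_N$-weighted MPE as in Theorem 5.1(a), with $\epsilon_N\to0$, whose weighted distance from every MPE stays bounded away from zero.*

The idea behind Theorem 5.1 is to apply stability to the *difference* between the continuation values of the candidate and those of an exact MPE. Each of these differs from the limit by sampling errors. Their difference solves (4.1) up to the candidate's own residual and an error that is a vanishing *fraction* of the distance between the two strategies. That error can be absorbed, which is why no term in $N$ remains.

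## 6 Conclusions and Extensions

For large industries satisfying our assumptions, a small average incentive to deviate certifies closeness to the exact equilibrium, at a rate that does not deteriorate as firms are added. This applies to the output of any method, including the approximate linear programming algorithm of FSW. It does not show that such an algorithm converges.

We have not optimized $C$, $N_0$, or condition (5.1), and we do not claim to cover the parameter values in FSW's experiments. With $k=1$, smoothness excludes limits in which investment at some firm state switches between zero and positive as $m$ varies. We leave that case open, as well as aggregate shocks and asymmetric equilibria.

## A Details of Specific Models

**Assumption 3.2.** The probabilities of entry and exit are bounded away from $0$ and $1$ on $I$. Each feasible move of a continuing firm, including staying put, has probability bounded away from zero. This gives (a).

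The inverse technology $\iota(\theta)=(\theta/(b(1-\theta)))^{1/k}$ is Lipschitz on $[0,\theta(\bar\iota)]$, and its second derivative is bounded below by a positive constant. From $p_x(a)$ one recovers first the cutoff and then $\theta$ by Lipschitz maps. This gives (b).

For (c), the value $\Gamma(\theta)$ of continuing is $-d\,\iota(\theta)$ plus an affine function of $\theta$. Let $\theta^\circ$ maximize it, put $\rho^\circ=\Gamma(\theta^\circ)$, and let $\hat\rho$ be the point of $I$ nearest to $\rho^\circ$. The loss from choosing $(\theta,\rho)$ is

$$\int_{\hat\rho}^{\rho}(t-\rho^\circ)\,dG(t)+G(\rho)\big(\rho^\circ-\Gamma(\theta)\big)\ge c(\rho-\hat\rho)^2+c(\theta-\theta^\circ)^2 ,$$

with $c>0$ independent of $q$. Since $p_x$ is Lipschitz in $(\theta,\rho)$, (c) follows, with $\alpha$ independent of $F$.

**Profit Functions.** In the quality ladder model, a product in state $x$ with price $\mathsf p$ has attraction $n_x(Y-\mathsf p)^\sigma$, where $\sigma>0$ and $n_x>0$ increases strictly in $x$. With marginal cost $c<Y$, the first-order condition is $Y-\mathsf p=\sigma(\mathsf p-c)(1-\text{share})$. Shares are $O(1/N)$, so all prices are within $O(1/N)$ of $(Y+\sigma c)/(1+\sigma)$. Hence $\pi_N=f+O(1/N)$, where $f_x(m)=c_1n_x/(c_2+n\cdot m)$, $n_\varnothing=0$, and $c_1,c_2>0$.

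In the capacity model, let $n_x$ be capacity, again positive and strictly increasing. Marginal cost is zero, and inverse demand is $c_1(c_2-\text{output}/N)$ with $c_2>n_{\bar x}$. For large $N$ marginal revenue is always positive, so $\pi_N=f$ with $f_x(m)=c_1n_x(c_2-n\cdot m)$.

In both cases $f_x(m)=n_x\psi(n\cdot m)$ with $\psi$ smooth, positive, and decreasing. Thus Assumption 3.1 holds and $f$ is monotone.

*Proof of Corollary 5.4.* If the mean entry cost is $\tilde\phi$, the left side of (5.1) is $O(\tilde\phi^{-2})$ and the right side is of exact order $\tilde\phi^{-1}$. So Proposition 5.3 applies for large $\tilde\phi$. It remains to show that $P$ is $C^1$ near $\bar q(\mathcal M)$.

Near that set the optimal cutoffs are interior to $I$, and they are $C^1$ in $q$ by the envelope theorem. So only $\theta^\circ$ needs attention. It solves $d\,\iota'(\theta)=M_x(q)$ subject to its bounds, where

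$$M_x(q)=(1-\gamma)\big[(1-\delta)(q(x+1)-q(x))+\delta(q(x)-q(x-1))\big]$$

and differences that leave $\mathcal X$ are zero. The upper bound is slack if $d\,\iota'(\theta(\bar\iota))>\beta v_+$.

If $k<1$, then $\iota'(0)=0$ and $\iota''(0+)=\infty$. Hence $\theta^\circ=(\iota')^{-1}(M_x^+/d)$ is $C^1$, also where $M_x=0$.

If $k=1$, put $\eta=\min_{x<\bar x,\,m}(f_{x+1}(m)-f_x(m))>0$. At a fixed investment the transitions are stochastically increasing in $x$, so $H$ preserves monotonicity in $x$. Value iteration along the limit path gives $\bar q(m)(x+1)-\bar q(m)(x)\ge\beta\eta$. Investment is therefore interior, and $C^1$ in $q$, if $d/b<\beta\eta(1-\gamma)\min\{\delta,1-\delta\}$. □

## B Preliminary Estimates

Throughout the proofs, $o(\cdot)$ refers to $N\to\infty$ and is uniform over states, candidate strategies, and weights.

Put $|q|_x=\max_{y\in J_x\cap\mathcal X}|q(y)|$. Adding two instances of Assumption 3.2(c) gives $(P_x(q)-P_x(q'))\cdot(q-q')\ge2\alpha|P_x(q)-P_x(q')|^2$. Hence

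$$|P_x(q)-P_x(q')|\le C|q-q'|_x,\qquad |H_x(q)-H_x(q')|\le|q-q'|_x ,$$

where the first bound also holds for $x=\varnothing$. The gradient of $H_x$ is $P_x$ restricted to $\mathcal X$, so

$$|H(q+z)-H(q)-H(q'+z)+H(q')|\le C|q-q'|\,|z|.\tag{B.1}$$

For bounded nonnegative adapted processes, Jensen's inequality gives

$$y_t\le g_t+\beta\,\mathbb E_ty_{t+1}\ \text{ for all }t\quad\Longrightarrow\quad\|y\|_\beta\le\|g\|_\beta/(1-\sqrt\beta).\tag{B.2}$$

In the rest of this appendix $\bar q$ is a smooth solution. By compactness, for each $\eta\in(0,1)$ there is a radius $h>0$ with the following property. On every ball of radius $h$ in $\mathcal M$, the map $U$ is an affine map plus an $\eta$-Lipschitz remainder. Both parts are $C$-Lipschitz on all of $\mathcal M$. The same holds for $P$ on balls centered in $\bar q(\mathcal M)$.

### B.1 Differences of Differences

**Lemma B.1.** *There is a bounded nondecreasing function $\varpi$ with $\varpi(0+)=0$ such that*

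$$|g(a')-g(a)-g(b')+g(b)|\le C|a'-a-b'+b|+\varpi(|a-b|)\,|b'-b|\tag{B.3}$$

*for $g=U$, and for $g=P_x$ when $b\in\bar q(\mathcal M)$. Moreover, if $|m'-m|\le u+v$ with $u,v\ge0$, then*

$$|B(m',z)-B(m,z)|+|Z(m',z)-Z(m,z)|\le\varpi(u)|z|+Cv.\tag{B.4}$$

*Proof.* Put $e=|a'-a-b'+b|$ and $l=|b'-b|$. The left side of (B.3) is always at most $C(e+l)$. It therefore suffices to bound it by $C(e+\eta l)$ when $|a-b|\le\eta h/2$.

If $e+l\le h/2$, all four points lie within $h$ of $b$, and the decomposition above gives the bound. Otherwise the left side is at most $C(|a-b|+|a'-b'|)\le C(\eta h+e)$, and $h<2(e+l)$.

For (B.4), first let $v=0$. The bound for $Z$ is (B.1). By (B.3) for $P_x$, the increments $\Psi(m',z)-\Psi(m',0)$ and $\Psi(m,z)-\Psi(m,0)$ differ by at most $(Cu+\varpi(Cu))|z|$. Applying (B.3) to $U$ and enlarging $\varpi$ gives the bound for $B$. Finally, $B$ and $Z$ are Lipschitz in $m$, uniformly in $z$. The general case follows by splitting the segment from $m$ to $m'$. □

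### B.2 Sampling Error

Regard $U$ as the function $U_x(s/N)$ on $\mathcal Y$. For the transition profiles $p,p^\circ$ of two strategies, write

$$mp=\sum_xm(x)p(x,s),\qquad D(s)^2=\sum_xm(x)|p(x,s)-p^\circ(x,s)|^2 .$$

**Lemma B.2.** *We have $Q_pU=\beta U(mp)+o(N^{-1/2})$. If $V^\circ=U+o(N^{-1/2})$ on $\mathcal Y$, then*

$$Q_pV^\circ-Q_{p^\circ}V^\circ=\beta[U(mp)-U(mp^\circ)]+o(1)\,D .$$

*Proof.* With one slot pinned, the next distribution $m'$ has mean within $2/N$ of $mp$, and $\mathbb E|m'-mp|^2\le C/N$. Decompose $U$ on the ball of radius $h$ about $mp$. The affine part contributes $O(1/N)$, and the remainder contributes at most $C\eta N^{-1/2}+C/(hN)$. Since $\eta$ is arbitrary, the first claim follows.

By Assumption 3.2(a), the relative entropy between the joint laws of the moves under $p$ and $p^\circ$ is at most $ND^2/p_0$. By Pinsker's inequality, $V^\circ-U$ contributes $o(N^{-1/2})\sqrt N D=o(1)D$. It remains to treat $V^\circ=U$.

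Subdivide the segment from $p^\circ$ to $p$. Since $D$ is additive along it, we may assume $D\le h/4$. Use the same decomposition of $U$. For the affine part, the only discrepancy comes from the pinned slot. It is at most $C|p(x,s)-p^\circ(x,s)|/N\le CD/\sqrt N$.

The remainder changes by at most $\eta D$ between $mp^\circ$ and $mp$. To compare its expectations, change the laws of the slots one at a time. By Chebyshev's inequality, changing slot $j$ alters the expectation by at most $|p_j-p_j^\circ|\,(\eta+C/(Nh^2))/N$. These terms sum to at most $(\eta+C/(Nh^2))D$. □

### B.3 The Influence of One Firm

Fix a strategy with profile $p$ and industry transition matrix $K$. Fix a consistent $\omega$, and write $\|\cdot\|=\|\cdot\|_\omega$. Functions on $\mathcal Y$ are extended by zero to $\bar{\mathcal Y}$. Functions of $s$ alone are also regarded as functions on $\bar{\mathcal Y}$.

Let $T$ be the transition matrix of the pair (state of one slot, industry state). The measure $\bar\nu(x,s)=\omega(s)m(x)$ satisfies $(\bar\nu T)(x,s)=(\omega K)(s)m(x)$. Hence

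$$\beta\,\bar\nu T\le\bar\nu,\qquad\|Tw\|\le\beta^{-1/2}\|w\|,\qquad\|Kg\|\le\|(Kg^2)^{1/2}\|\le\beta^{-1/2}\|g\|.\tag{B.5}$$

For a slot in state $x$, a state $y\in J_x$, and any function $g$ of the industry state,

$$\big|\mathbb E[g(s')\mid\text{the slot moves to }y]-Kg(s)\big|\le(p_0s(x))^{-1/2}\,(Kg^2(s))^{1/2}.\tag{B.6}$$

To see this, let $L$ be the number of slots moving from $x$ to $y$, divided by its mean. By symmetry the conditional expectation equals $\mathbb E[Lg(s')]$, and $\operatorname{Var}L\le1/(p_0s(x))$.

The bound (B.6) is weak for a firm that is nearly alone in its state. The next lemma shows that such firms do no harm. Write $\bar w(s)=\max_{x:s(x)>0}|w(x,s)|$.

**Lemma B.3.** *Let $w\ge0$ on $\mathcal Y$ satisfy*

$$w(x,s)\le g_1(s)+s(x)^{-1/2}g_2(s)+|Q_pw(x,s)|_x ,$$

*where $g_1,g_2\ge0$. Then, for large $N$,*

$$\|\bar w\|\le C(\|g_1\|+\|g_2\|),\qquad\|w\|\le C(\|g_1\|+N^{-1/2}\|g_2\|).$$

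*Proof.* Let $\vartheta(s)=\max_{x:s(x)>0}s(x)^{-1/2}$. Choose $j$ so that any two states of $\bar{\mathcal X}$ are joined by a path of length exactly $j$.

Some state holds at least $N/|\bar{\mathcal X}|$ slots. If $x$ holds at least $cN$ slots, then with probability $1-O(1/N)$ each $y\in J_x$ holds at least $p_0cN/2$ slots next period. After $j$ periods, with probability $1-O(1/N)$, every state therefore holds a fixed fraction of the slots. Thus $K^j\vartheta^2\le C/N$ everywhere. By Cauchy–Schwarz and (B.5),

$$\|K^j(\vartheta g)\|\le CN^{-1/2}\|g\|\quad\text{for every }g.$$

By (B.6), $\bar w\le g_1+\vartheta g_3+\beta K\bar w$, where $g_3=g_2+C(K\bar w^2)^{1/2}$. Hence $\bar w\le\sum_i(\beta K)^i(g_1+\vartheta g_3)$. The operator $\beta K$ has norm at most $\sqrt\beta$, so applying $K^j$ gives

$$\|K^j\bar w\|\le C\|g_1\|+CN^{-1/2}(\|g_2\|+\|\bar w\|).\tag{B.7}$$

We also have the cruder bound $|Q_pw|_x\le p_0^{-1}Tw\le p_0^{-1}K\bar w$. Iterating it $j$ times gives $\|\bar w\|\le C(\|g_1\|+\|g_2\|+\|K^j\bar w\|)$. With (B.7), this proves the first claim for large $N$.

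Now iterate $w\le g_1+s(x)^{-1/2}g_2+p_0^{-1}Tw$ the same number of times. We have $\|s(x)^{-1/2}g_2\|^2\le|\bar{\mathcal X}|\,\|g_2\|^2/N$ and $T^jw\le K^j\bar w$. The second claim follows from (B.7) and the first. □

## C $\epsilon$-Weighted MPE and Distance to Equilibrium

In this appendix $\bar q$ is smooth and stable. A *reference* is a sequence, indexed by $N$, of functions $V^\circ$ on $\mathcal Y$ and $q^\circ$ on $\bar{\mathcal Y}$ such that

$$V^\circ=U+o(N^{-1/2}),\qquad q^\circ=\bar q(m)+o(1).$$

Put $p^\circ=P(q^\circ)$ and

$$\tau=\|V^\circ-\pi_N-H(q^\circ)\|_\infty+\|q^\circ-Q_{p^\circ}V^\circ\|_\infty .$$

**Proposition C.1.** *Fix a reference. For large $N$, let $\mu$ be any strategy, let $\omega$ be consistent with it, and write $p=p^\mu$, $q=q^\mu$, and $W=V^{*\mu}-V^\circ$. Then*

$$\|p-p^\circ\|+\|\bar W\|\le C\big(\|p-P(q)\|+\tau\big),\tag{C.1}$$

$$\|p-p^\circ\|_\infty+\|W\|_\infty+\|q-q^\circ\|_\infty\le C\big(\|p-P(q)\|_\infty+\tau\big).\tag{C.2}$$

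*Proof.* Note that $\|p-p^\circ\|=\|D\|$. Let $\mathcal E$ denote any quantity of the form

$$C\big(\|p-P(q)\|+\tau\big)+o(1)\|D\|,$$

and call a function *negligible* if its norm is at most $\mathcal E$. We will show that $D$ is negligible.

**Step 1: values.** Let $A(s)=\beta[U(mp)-U(mp^\circ)]$, so that $|A|\le CD$. By Lemma B.2,

$$q-q^\circ=Q_pW+A+O(\tau)+o(1)D,\qquad W=H(q)-H(q^\circ)+O(\tau).\tag{C.3}$$

Lemma B.3, applied to $|W|$, gives

$$\|\bar W\|\le C(\|D\|+\tau).\tag{C.4}$$

**Step 2: one difference vector for all firms.** Since $|Z(m,z)-Z(m,z')|\le|z-z'|$, there is a unique function $z(s)\in\mathbb R^{\mathcal X}$ satisfying

$$z=A+\beta K\tilde Z,\qquad \tilde Z(s)=Z(s/N,z(s)).$$

It obeys $|z|\le|A|+\beta K|z|$, so $\|z\|\le C\|D\|$.

Let $w(x,s)=|W(x,s)-\tilde Z_x(s)|$ on $\mathcal Y$. By (C.3), and by (B.6) applied to the coordinates of $\tilde Z$, we have on $\bar{\mathcal Y}$

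$$|q-q^\circ-z|_x\le|Q_pw|_x+Cs(x)^{-1/2}(K|z|^2)^{1/2}+C\tau+o(1)D.\tag{C.5}$$

By (C.3) and (B.1),

$$w\le|q-q^\circ-z|_x+o(1)|z|+\tau .$$

The second bound of Lemma B.3 now gives $\|w\|\le C\tau+o(1)\|D\|$. Since $|Q_pw|_x\le p_0^{-1}Tw$, the right side of (C.5) is negligible.

**Step 3: the equation for $z$.** Abbreviate $\bar q=\bar q(m)$. The function $p-p^\circ-[P(\bar q+z)-P(\bar q)]$ is the sum of

$$p-P(q),\qquad P(q)-P(q^\circ+z),\qquad P(q^\circ+z)-P(q^\circ)-P(\bar q+z)+P(\bar q).$$

These are negligible by definition, by Step 2, and by (B.3), respectively. Therefore

$$\|D\|\le C\|z\|+\mathcal E.\tag{C.6}$$

Averaging over $x$ shows that $mp-mp^\circ-\Psi(m,z)+\Psi(m,0)$ is negligible. Also $mp^\circ=\Psi(m,0)+o(1)$. By (B.3) for $U$, the function $A-B(m,z)$ is negligible. So there is a negligible function $e(s)\ge0$ with

$$|z-B(m,z)-\beta K\tilde Z|\le e,\qquad|mp-\Psi(m,z)|\le e+o(1).\tag{C.7}$$

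**Step 4: a scenario.** Run the industry under $\mu$ from $s_0$, and write $m_t=s_t/N$ and $z_t=z(s_t)$. Let $\Omega_t$ be the event that $|m_{i+1}-m_ip|\le N^{-1/4}$ for all $i<t$. On $\Omega_t$, the conditional probability that $\Omega_{t+1}$ fails is $O(N^{-1/2})$.

Fix an integer $n\ge1$. In this step, constants and $o(1)$ terms may depend on $n$. Define a scenario by

$$\hat m_0=m_0,\qquad\hat z_t=z_t\,\mathbf 1_{\Omega_t}\mathbf 1_{\{t<n\}},\qquad\hat m_{t+1}=\Psi(\hat m_t,\hat z_t).$$

The map $\Psi$ is Lipschitz in $m$, uniformly in $z$. By (C.7) and induction,

$$|\hat m_t-m_t|\le o(1)+C\sum_{i<t}e(s_i)\qquad\text{on }\Omega_t,\ t\le n.\tag{C.8}$$

The residual $r_t$ of this scenario vanishes for $t\ge n$ and off $\Omega_t$. On $\Omega_t$, with $t<n$, (4.1) gives

$$\begin{aligned}r_t={}&\big[z_t-B(m_t,z_t)-\beta K\tilde Z(s_t)\big]+\big[B(m_t,z_t)-B(\hat m_t,z_t)\big]\\&+\beta\,\mathbb E_t\big[Z(m_{t+1},z_{t+1})-Z(\hat m_{t+1},\hat z_{t+1})\big].\end{aligned}$$

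Bound the first bracket by (C.7), and the second by (B.4) and (C.8). For the third there are three cases.

- Off $\Omega_{t+1}$ it is at most $|z_{t+1}|$. By Cauchy–Schwarz this contributes $o(1)(\mathbb E_t|z_{t+1}|^2)^{1/2}$.
- On $\Omega_{t+1}$ with $t+1<n$, (B.4) and (C.8) apply again.
- On $\Omega_{t+1}$ with $t+1=n$, it is at most $|z_n|$.

Thus

$$|r_t|\le C\sum_{i\le t}e(s_i)+o(1)\Big(|z_t|+(\mathbb E_t|z_{t+1}|^2)^{1/2}\Big)+\mathbf 1_{\{t=n-1\}}\,\beta\,\mathbb E_t\big[|z_n|\mathbf 1_{\Omega_n}\big].$$

Apply stability for each $s_0$, square, and average over $s_0\sim\omega$. Put $a_t=\beta^t\,\mathbb E[|z_t|^2\mathbf 1_{\Omega_t}]$ and $c_0=2C_S^2$. Since $\beta^t\omega K^t\le\omega$, we obtain

$$a_t\le a_0=\|z\|^2,\qquad\sum_{t<n}a_t\le c_0a_n+\mathcal E^2.\tag{C.9}$$

The constant $c_0$ does not depend on $n$.

**Step 5: removing the terminal term.** Let $n_*=\lceil c_0^2\rceil+2$. We use (C.9) only for $n\le n_*$, so one choice of $\mathcal E$ serves for all these $n$. For $1\le n<n_*$ it gives $a_0\le c_0a_n+\mathcal E^2$. Sum these inequalities and use (C.9) at $n_*$:

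$$(n_*-1)a_0\le c_0\sum_{t<n_*}a_t+C\mathcal E^2\le c_0^2a_{n_*}+C\mathcal E^2\le c_0^2a_0+C\mathcal E^2 .$$

Hence $z$ is negligible, and by (C.6) so is $D$. For large $N$ we absorb the term $o(1)\|D\|$. With (C.4), this proves (C.1).

For (C.2), take $\omega$ to be the discounted occupation measure from $s$, so that $\omega(s)\ge1-\beta$. Then (C.1) bounds $D(s)$ and $\bar W(s)$ by the right side of (C.2), for every $s$. The bound on $q-q^\circ$ follows from (C.3), and the bound on $p-p^\circ$ from the Lipschitz property of $P$. □

*Proof of Theorem 5.2, (i) implies (ii).* The pair $(U,\bar q)$ is a reference. It has $\tau=o(N^{-1/2})$, by Assumption 3.1, Lemma B.2, and the master equation.

Choose an MPE $\mu_N$ for each $N$. It satisfies $p=P(q)$, so (C.2) shows that $(V^{*\mu_N},q^{\mu_N})$ is within $o(N^{-1/2})$ of $(U,\bar q)$. This pair is therefore itself a reference, and it has $\tau=0$. For this reference, (C.1) gives (ii). □

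*Proof of Theorem 5.1.* Use the reference just constructed. Applying (C.2) to any other MPE proves uniqueness. By Assumption 3.2(b), (C.1), and (C.2), it remains to bound $p-P(q)$.

Put $g=V^{*\mu}-V^\mu\ge0$. For an incumbent, $V^\mu\le\pi_N+R(\mu)+p\cdot q$. Assumption 3.2(c) therefore gives

$$\alpha|p-P(q)|^2\le g .$$

For a vacant slot, using $|p-P(q)|\le2$ and $Q_pg(x^e)\le p_0^{-1}\beta Tg$,

$$|p-P(q)|^2\le C|\lambda-q(x^e)|\le C|\lambda-Q_pV^\mu(x^e)|+C\beta Tg .$$

In case (a), sum these inequalities against $\bar\nu$ and use $\beta\bar\nu T\le\bar\nu$. This gives $\|p-P(q)\|^2\le C\epsilon$. In case (b), both $g$ and the entry error are at most $\epsilon/\nu_{\min}$ everywhere, so $\|p-P(q)\|_\infty^2\le C\epsilon/\nu_{\min}$. □

## D Necessity of Stability

*Proof of Theorem 5.2, (ii) implies (i).* We reproduce a given scenario with a Markov strategy. The number of vacant slots will serve both as memory and as a randomizing device. The constant obtained will not depend on the scenario. By continuity, we may therefore assume that all branching probabilities are multiples of $1/L'$ for some integer $L'$.

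The scenario can then be written as $z_t=z(\ell_t,u_t)$ with $\ell_{t+1}=\phi(\ell_t,u_t)$. The $u_t$ are independent and uniform modulo $L'$. The label $\ell_t\in\{0,\dots,L-1\}$ records the node occupied at date $t-1$, with extra values for the start and the end of the tree. The value of $u_0$ plays no role.

**The strategy.** Define

$$\ell(s)=\lfloor s(\varnothing)/N^{2/3}\rfloor\bmod L,\qquad u(s)=s(\varnothing)\bmod L'.$$

At state $s$, start from the actions that are optimal against $\bar q(m)+z(\ell(s),u(s))$. At least half of the slots have cutoffs in the same half of $I$. Moving these cutoffs by a small amount $h$ toward the other end changes the expected number of vacancies next period continuously, and by at least $cNh$. With $h=O(N^{-1/3})$ we can therefore place that expectation at the midpoint of a block of length $N^{2/3}$ with label $\phi(\ell(s),u(s))$. Call the resulting strategy $\mu$.

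The following statements hold uniformly in $s$, even if one slot's move is pinned.

- By Chebyshev's inequality, $s'/N-\Psi(m,z(\ell(s),u(s)))\to0$ in probability, and $\ell(s')=\phi(\ell(s),u(s))$ with probability tending to one.
- The law of $u(s')$ tends to the uniform law. Indeed, up to the pinned slot, $s'(\varnothing)$ is a sum of independent Bernoulli variables with parameters in $[p_0,1-p_0]$. Its nontrivial Fourier coefficients modulo $L'$ therefore decay geometrically in $N$.

**The best response.** Let $\tilde q(m,\ell,u)$ be the continuous solution of the contraction equation

$$\tilde q(m,\ell,u)=\beta\,\mathbb E_{u'}\big[f(m')+H(\tilde q(m',\phi(\ell,u),u'))\big],\qquad m'=\Psi(m,z(\ell,u)).$$

The function $q^\mu$ is the fixed point of $q\mapsto Q_{p^\mu}[\pi_N+H(q)]$, a $\beta$-contraction in the maximum norm. By the two statements above, $\tilde q(s/N,\ell(s),u(s))$ is a fixed point up to $o(1)$. Hence $q^\mu=\tilde q+o(1)$ uniformly.

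Along the scenario, $|q_t-\tilde q_t|\le|r_t|+\beta\,\mathbb E_t|q_{t+1}-\tilde q_{t+1}|$. By (B.2), $\|q-\tilde q\|_\beta\le C\|r\|_\beta$.

**The limit.** First consider the strategy that simply optimizes against $\bar q(m)$. The same contraction argument shows that its best response residual is $o(1)$ uniformly. Applying (ii) with the occupation measure from each state gives

$$\max_s\sum_xm(x)\,|p^{\mu_N}(x,s)-P_x(\bar q(m))|^2\to0 .$$

Now apply (ii) to $\mu$, with the occupation measure from a state $s_0$ that has the starting label and satisfies $s_0/N\to m_0$. Over each finite horizon the process converges in law to the scenario, and the discounted tails are uniformly small. In the limit,

$$\|\sigma\|_\beta\le C\|q-\tilde q\|_\beta\le C\|r\|_\beta,\qquad\sigma_t^2=\sum_xm_t(x)|P_x(q_t)-P_x(\bar q(m_t))|^2 .$$

Finally, $|B(m_t,z_t)|\le C\sigma_t$, so (4.1) gives $|z_t|\le|r_t|+C\sigma_t+\beta\,\mathbb E_t|z_{t+1}|$. By (B.2), $\|z\|_\beta\le C\|r\|_\beta$. □

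## E Monotone Profits

*Proof of Proposition 5.3.* Let $\mathcal B=[\beta v_-,\beta v_+]^{\mathcal X}$. If $q\in\mathcal B$, then $\beta(f(m)+H(q))\in\mathcal B$.

Fix $m_0$. Any bounded adapted process $q_t$ generates $m_{t+1}=m_tP(q_t)$ and a residual $r_t$, defined by the first expression in (4.1). By the Schauder–Tychonoff theorem on $\mathcal B^{\mathbb N}$, some deterministic sequence $\bar q_t\in\mathcal B$ has zero residual. Let $\bar m_t$ be its path. We first show that every bounded adapted $q$ satisfies

$$\|q-\bar q\|_\beta+\|m-\bar m\|_\beta\le C\|r\|_\beta .\tag{E.1}$$

**Forward estimate.** Write $\Delta$ for an unbarred quantity minus its barred counterpart, and let $\sigma_t^2=\sum_{x\in\bar{\mathcal X}}\bar m_t(x)|\Delta P_x|^2$. From $\Delta m_{t+1}=\Delta m_tP(q_t)+\bar m_t\Delta P$ we get $|\Delta m_{t+1}|\le\sum_{i\le t}\sigma_i$. By Young's inequality,

$$\|(\Delta m_{t+1})_{t\ge0}\|_\beta\le\frac{\|\sigma\|_\beta}{1-\sqrt\beta},\qquad\|\Delta m\|_\beta\le\frac{\sqrt\beta\,\|\sigma\|_\beta}{1-\sqrt\beta}.\tag{E.2}$$

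The same argument applies to any two processes, so $m$ and $r$ are Lipschitz functions of $q$ in $\|\cdot\|_\beta$.

Next, $\operatorname{dist}(q_t,\mathcal B)\le|r_t|+\beta\,\mathbb E_t\operatorname{dist}(q_{t+1},\mathcal B)$. By (B.2), projecting $q$ onto $\mathcal B$ changes it by at most $C\|r\|_\beta$. We may thus assume $q_t\in\mathcal B$, so that the entry cutoff is $\lambda_t=q_t(x^e)$.

**Monotonicity.** Let $\Lambda_t=\sum_{x\in\mathcal X}\Delta m_t(x)\,(\Delta f_x+\Delta H_x)$, with all terms evaluated at date $t$. Then $\Lambda_0=0$ and $\beta\,\mathbb E_t\Lambda_{t+1}=\Delta m_{t+1}\cdot(\Delta q_t-r_t)$.

For $x\in\mathcal X$, Assumption 3.2(c) gives

$$P_x(q_t)\cdot\Delta q_t\ge\Delta H_x,\qquad P_x(\bar q_t)\cdot\Delta q_t\le\Delta H_x-\alpha|\Delta P_x|^2 .$$

Since $f$ is monotone, it follows that

$$\Delta m_{t+1}\cdot\Delta q_t\ge\Lambda_t+\alpha\sum_{x\in\mathcal X}\bar m_t(x)|\Delta P_x|^2+\bar m_t(\varnothing)\,\Delta F\,\Delta\lambda+\Delta m_t(\varnothing)F(\lambda_t)\Delta\lambda .$$

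We have $\Delta F\,\Delta\lambda\ge\varphi_-(\Delta\lambda)^2/2+|\Delta P_\varnothing|^2/(8\varphi_+)$. The last term of the display vanishes at $t=0$. For $t\ge1$ we have $\bar m_t(\varnothing)\ge\chi$ and $|\Delta m_t(\varnothing)|\le|\Delta m_t|/2$, so

$$|\Delta m_t(\varnothing)F(\lambda_t)\Delta\lambda|\le\tfrac12\bar m_t(\varnothing)\varphi_-(\Delta\lambda)^2+\frac{\bar F^2|\Delta m_t|^2}{8\chi\varphi_-}.$$

Multiply by $\beta^t$, take expectations, and sum. The terms in $\Lambda$ telescope, and (E.2) gives

$$\left(\min\Big\{\alpha,\frac1{8\varphi_+}\Big\}-\frac{\beta\bar F^2}{8\chi\varphi_-(1-\sqrt\beta)^2}\right)\|\sigma\|_\beta^2\le\frac{\|\sigma\|_\beta\|r\|_\beta}{1-\sqrt\beta}.$$

By (5.1), $\|\sigma\|_\beta\le C\|r\|_\beta$. Also $|\Delta q_t|\le|r_t|+C|\Delta m_{t+1}|+\beta\,\mathbb E_t|\Delta q_{t+1}|$. Now (E.2) and (B.2) give (E.1).

**The solution and its stability.** By (E.1), the bounded zero-residual sequence from $m_0$ is unique. Call its first term $\bar q(m_0)$. Its tails also have zero residual, so $\bar q_t=\bar q(\bar m_t)$ and the master equation holds.

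If the sequence from $m_0'$ is used starting at $m_0$, the two paths stay within $|m_0-m_0'|$ of each other. Its residual is then at most $C|m_0-m_0'|$, and (E.1) shows that $\bar q$ is Lipschitz. In any scenario $z_t=(q_t-\bar q_t)+(\bar q(\bar m_t)-\bar q(m_t))$, so (E.1) gives stability.

**Smoothness.** Suppose $P$ is $C^1$ near $\bar q(\mathcal M)$. Along the path from $m_0$, consider the linear system

$$\dot m_{t+1}=\dot m_tP(\bar q_t)+\bar m_t\nabla P(\bar q_t)\dot q_t,\qquad\dot q_t=\beta\big[\nabla f(\bar m_{t+1})\dot m_{t+1}+\nabla H(\bar q_{t+1})\dot q_{t+1}\big],\tag{E.3}$$

with $\|\dot q\|_\beta<\infty$.

This system has at most one solution for each $\dot m_0$. To see this, take $\dot m_0=0$, and let $\mathcal L\dot q$ be the residual of the second equation when $\dot m$ is defined by the first. By the argument for (E.2), $\mathcal L$ is bounded in $\|\cdot\|_\beta$. For finitely supported $\dot q$, apply (E.1) to $\bar q_t+h\dot q_t$, divide by $h$, and let $h\to0$. Dominated convergence gives $\|\dot q\|_\beta\le C\|\mathcal L\dot q\|_\beta$, and this extends to all $\dot q$ by density.

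Now let $m'\ne m''$ both tend to $m_0$. Divide the differences between their paths by $|m'-m''|$. By the Lipschitz argument above, the quotients are bounded in $\|\cdot\|_\beta$. Every subsequence therefore has a further subsequence that converges at each date. The limit solves (E.3), and it has finite norm by Fatou's lemma.

Taking $m''=m_0$ shows that (E.3) is solvable for every feasible direction $\dot m_0$, and these directions span the tangent space. By uniqueness, $\dot q_0$ is a linear function of $\dot m_0$, and every limit of difference quotients agrees with this linear map. This is the required $C^1$ property at $m_0$. □

## F Examples

*Proof of Proposition 5.5.* Use the technology of Section 3.2 with $k=1$, $\bar x=2$, $x^e=1$, $\delta=1/2$, and $\gamma=1/3$. An incumbent then lands in state $1$ with probability at most $2/3$. Let $\bar\pi=1$, and let $v_0$ solve $v_0=\mathbb E\max\{\kappa,\beta v_0\}$.

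When $f=0$, the constant $\bar q\equiv\beta v_0$ is a solution. It is smooth because zero investment is strictly optimal near it. It is stable by (B.2), because $B=0$.

**(a)** Let $\pi_N=0$. The MPE has zero investment and all cutoffs equal to $\beta v_0$. Raising all exit cutoffs by $h$ lowers values by $O(h^2)$, and so gives an $O(h^2)$-weighted MPE. Under its invariant distribution the expected share of incumbents is at least $p_0$. Its distance from the MPE is therefore at least $\sqrt{p_0}\,h$.

**Common construction for (b) and (c).** Choose $G$ with $G(\beta v_-/2)\ge0.9$, which is possible if $G$ is sufficiently skewed. Let $I=[\beta v_-/2,2\beta v_+]$. Let $F$ be affine on $I$, with slope $\varphi>0$ and values in $[0.9,0.95]$. Take $\pi_N(x,s)=h_N(m(1))$, where $h_N=0$ on $[0,0.8]$.

By Hoeffding's inequality, under any strategies and from any state, $m_1(\varnothing)\le0.15$ and then $m_2(1)\le0.8$, except with probability $O(e^{-cN})$. Expected profits from date $2$ onward are thus exponentially small. In any MPE, the entry condition at the empty industry consequently has the form

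$$\lambda=\beta v_0+\beta\,\mathbb E\,h_N(Y_\lambda)+O(e^{-cN}),\qquad Y_\lambda=\frac{1+\operatorname{Bin}(N-1,F(\lambda))}{N}.\tag{F.1}$$

The remainder is uniform over MPE, and it is continuous in $\lambda$ when the value function is held fixed. No incumbent ever faces the empty industry. Changing the cutoff there therefore affects no value and no other equilibrium condition.

**(b)** Let

$$h_N(y)=\frac{9}{\beta\varphi\sqrt N}\,\mathbf 1\{y\ge F(\beta v_0)+3/\sqrt N\}$$

for large $N$. Then $f=0$ and $\pi_N=O(N^{-1/2})$. Fix any MPE and put $\lambda=\beta v_0+u/(\varphi\sqrt N)$. Equation (F.1) becomes

$$u=9\Pr\big[\sqrt N\,(Y_\lambda-F(\lambda))\ge3-u\big]+o(1).$$

The random variable inside has mean $o(1)$ and variance at most $1/4$. By Chebyshev's inequality, for large $N$ the right side exceeds $u$ at $u=-1$ and at $u=6$, and is below $u$ at $u=3/2$. There are thus at least two roots, and each gives an MPE.

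**(c)** Fix $\lambda_1$ slightly above $\beta v_0$. Choose a $C^2$ function $h$ with values in $[0,1]$ that vanishes on $[0,F(\beta v_0)]$ and satisfies $\beta h(F(\lambda))=\lambda-\beta v_0$ near $\lambda_1$. Let $h_N=(1-N^{-2/3})h$.

Assumption 3.1 holds with $f_x(m)=h(m(1))$. The constant $\bar q\equiv\beta v_0$ is still a smooth solution, because under it the next share in state $1$ never exceeds $F(\beta v_0)$.

Near $\lambda_1$, the right side of (F.1) equals $\lambda-N^{-2/3}(\lambda-\beta v_0)+O(1/N)$. For large $N$, no MPE therefore has its cutoff at the empty industry in a fixed neighborhood of $\lambda_1$.

Take any MPE, reset that cutoff to $\lambda_1$, and let $\omega$ be the resulting occupation measure from the empty industry. The new strategy is an $O(N^{-2/3})$-weighted MPE. Since $\omega$ puts mass at least $1-\beta$ on the empty industry, its distance from every MPE is bounded away from zero. □
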